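# Truthful scheduling without money on a single machine with earliness and tardiness penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ customers with unit jobs and private due dates, who share a machine that is always available. A job with earliness $E$ and tardiness $T$ incurs the penalty $\gamma E^p+\beta T^p$, where $p\ge1$ and $\beta,\gamma>0$ are common and known. There are no payments or waiting costs. For integer due dates and start times, we show that a rule that is truthful in expectation can approximate the minimal total penalty within a constant factor if and only if $p\neq2$. The factor depends only on $p$, $\beta$ and $\gamma$. For real due dates and $p\ne2$ we obtain such a bound with probability one, up to an additive constant per job. For $p=2$ every truthful rule loses a factor $\Omega(n^{1/3})$. For $p=1$ every lottery over deterministic truthful rules loses a factor $\Omega(\log n)$.

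## 1 Introduction

Classical earliness–tardiness scheduling assumes that the planner knows the due dates. When the jobs belong to selfish customers this information has to be elicited, and a customer who expects a delay will ask for an earlier time than he wants. This paper asks how much of the centralized optimum can be recovered when the planner cannot charge money.

Our starting point is the arrival game of Glazer, Hassin and Ravner [8]. With a common due date their customers arrive together in equilibrium, and the outcome can be socially optimal. What holds them together is the random draw for the order of service, which may leave a customer early or late and can make both directions of deviation unattractive. That equilibrium requires the due dates to be close to one another.

We show that lotteries can do this work for arbitrary private due dates, up to a constant factor, once the planner may design them. Jobs have unit length, the machine is always available, and the penalty is a known power $p\ge1$ of the deviation, with separate weights for earliness and tardiness.

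- If $p\ne2$, there is a truthful rule whose total penalty is always at most a constant times the optimum, plus a constant per job (Theorem 5). This includes the linear penalty of [8].
- If $p\ne 2$ and time is divided into unit slots, the additive term can be removed for the expected penalty (Theorem 6).
- If $p=2$, every truthful rule loses a factor of order at least $n^{1/3}$ (Theorem 7).
- If $p=1$, every rule that remains truthful after its coins are revealed loses a factor of order at least $\log n$ (Theorem 8). Random priority is such a rule.

The construction first promises each customer an expected penalty for every due date he might have, using only the reports of the others. It then shuffles a near-optimal schedule locally so that all the promises are kept exactly. Our constants are not explicit, and we have not tried to make them small.

Section 2 discusses related work and Section 3 gives the model. Section 4 derives the properties of the social optimum that we need. Section 5 constructs the rules, and Section 6 examines the role of the assumptions.

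## 2 Literature

Centralized earliness–tardiness problems are surveyed in [2], and distinct due dates are treated in [6]. Games of arrival times go back to [17] in transportation and [7] in queueing; see the survey [11]. This work mostly fixes a queue discipline and studies its equilibria. Private preferred times at a bottleneck are elicited with tolls in [16].

Our slot model with $p=1$ and $\beta=\gamma$ is the problem of assigning agents to a line, studied axiomatically in [12] and algorithmically in [1]. We evaluate rules by their approximation ratio, following [14]. For assignment in general metric spaces, Caragiannis et al. [4] show that serial dictatorship has ratio $2^n-1$, and that random serial dictatorship has a ratio between $n^{0.26}$ and $n$. Lower bounds for truthful mechanisms that see only rankings appear in [5]. Our rules see the reported due dates and use the constant capacity of the machine. To our knowledge, no constant-factor truthful rule was known for this problem, even for linear penalties.

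Several ideas that we use are established ones. Describing incentives through the lower envelope of the cost functions is standard [15]. Wasteful penalties as substitutes for payments are studied in [10]. For a single agent with quadratic loss, noise plays this role in [9, 13], and Theorem 7 starts from the envelope condition used there.

## 3 Model

Each of $n$ customers has one job of length one. Customer $i$ privately knows his due date $d_i$, which is his ideal start time. If he starts at $s_i$, he incurs the penalty $\varphi(s_i-d_i)$, where
$$
\varphi(x)=\gamma\max\{-x,0\}^p+\beta\max\{x,0\}^p,\qquad p\ge1,\quad \beta,\gamma>0 .
$$
A schedule is a vector $s$ with $|s_i-s_j|\ge1$ for $i\ne j$. As in the base model of [8], the machine is available at all times and waiting is free. In the *continuous model* due dates and start times are real. In the *slot model* they are integers. We write $\mathrm{OPT}(d)$ for the minimal total penalty, and $d_{-i}$ for the profile without job $i$.

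A *rule* maps each profile $d$ of reports to a random schedule $S(d)$. It is *truthful* if
$$
\mathrm E\,\varphi\big(S_i(d)-d_i\big)\le \mathrm E\,\varphi\big(S_i(d_i',d_{-i})-d_i\big)\qquad\text{for all } i,\ d,\ d_i' .
$$
It is *universally truthful* if it is a lottery, independent of the reports, over deterministic truthful rules.

The letters $c$ and $C$ denote positive constants that depend only on $p,\beta,\gamma$ and may change from line to line. The construction has a small parameter $\varepsilon>0$, which is eventually fixed as a function of $p,\beta,\gamma$. All estimates as $\varepsilon\to0$ are uniform in $n$ and in the reports.

## 4 Social optimization

Put $\hat d_j=\lfloor d_j\rfloor$. Assign the jobs to distinct integers $\sigma_j$ so as to minimize $\sum_j|\sigma_j-\hat d_j|^p$, breaking ties by minimizing $\sum_j2^{\sigma_j}$. This determines the set $T(d)$ of occupied slots. By convexity we may fill these slots in the order of the due dates. We call the result the *reference schedule*, and put $b_j=|\sigma_j-\hat d_j|$. Rounding an optimal schedule down shows that
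$$
\sum_jb_j^p\le C(\mathrm{OPT}(d)+n),\qquad\text{and in the slot model}\qquad \sum_jb_j^p\le C\,\mathrm{OPT}(d). \tag{1}
$$
The *backlog* at $x\in\mathbb Z$ is
$$
\Phi_d(x)=\#\{j:\hat d_j\le x\}-\#\{t\in T(d):t\le x\}.
$$
Proofs that are not given in the text are in the Appendix.

**Lemma 1.** *The reference schedule has the following properties.*

*(a) All slots between $\hat d_j$ and $\sigma_j$, inclusive, belong to $T(d)$. If $x\notin T(d)$, then $\Phi_d(x)=0$.*

*(b) $b_j\le\max\{|\Phi_d(\hat d_j)|,|\Phi_d(\hat d_j-1)|\}$.*

*(c) If $|\Phi_d(x)|=m\ge1$, then at least $m/2$ jobs have both $b_j\ge m/2$ and $|\sigma_j-x|\le m$.*

*(d) $T(d_{-i})\subset T(d)$, and hence $|\Phi_d-\Phi_{d_{-i}}|\le1$.*

The width of our lotteries will be a slowly varying bound on the backlog. For $z\in\mathbb R$ define
$$
W_d(z)=\max_{x\in\mathbb Z}\big\{|\Phi_d(x)|-\varepsilon^2|z-x|\big\},\qquad
\ell_d(z)=\max\{\ell_0,\,W_d(z)/\varepsilon\},\qquad \ell_0=\varepsilon^{-2}.
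$$
The function $W_d$ is nonnegative on $\mathbb Z$, and $\ell_d$ is bounded and $\varepsilon$-Lipschitz. For $\varepsilon\le1/2$, Lemma 1(b) and (d) give
$$
|\sigma_j-d_j|\le W_d(d_j)+2\le2\varepsilon\,\ell_d(d_j),\qquad
|\ell_d-\ell_{d_{-i}}|\le1/\varepsilon\le\varepsilon\,\ell_d . \tag{2}
$$
Thus the width is much larger than a job's displacement, and a single report has little effect on it. The next lemma shows that this width is affordable.

**Lemma 2.** *We have*
$$
\#\{z\in\mathbb Z:W_d(z)>0\}+\sum_{z\in\mathbb Z}W_d(z)^p\le C\varepsilon^{-2}\sum_jb_j^p .
$$

## 5 Incentive analysis

### 5.1 An example

Let $\beta=\gamma$, and suppose that congestion requires an average delay of $b>0$. If a customer is always served $b$ after the time he requests, he will request a time $b$ before his due date.

Suppose instead that he is served either $b$ before or $3b$ after his request, with equal probabilities. The average delay is still $b$. For $p=1$ he now gains nothing by lying, because his request is a median of his start time. For $p=2$ no such device works, because his best request is determined by the mean delay alone.

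To use this observation we must fit the lotteries of all customers onto one machine, let them vary with the congestion, and account for the effect of a customer's report on the congestion.

### 5.2 Promises and lotteries

Suppose that for each $i$ we have a function $U_i$, which depends only on $d_{-i}$, such that at every profile $d$ the function $G_i(z)=\mathrm E\,\varphi(S_i(d)-z)$ satisfies
$$
G_i(d_i)=U_i(d_i),\qquad G_i(z)\ge U_i(z)\quad\text{for every possible due date } z. \tag{3}
$$
Then the rule is truthful: a customer with due date $z$ incurs $U_i(z)$ by reporting $z$, and at least $U_i(z)$ by any other report. We call $U_i$ a *promise*. Once the promises are fixed, the lottery can be constructed separately at each profile.

Condition (3) calls for control of both the value and the slope of each $G_i$ at $d_i$. The next lemma provides this control for all customers at once. It is the only step that uses $p\ne2$. Put
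$$
\bar\varphi(x)=\frac12\int_{-1}^1\varphi(x+y)\,dy,\qquad
\chi(x)=\bar\varphi'(x)=\frac{\varphi(x+1)-\varphi(x-1)}2 .
$$

**Lemma 3.** *Let $p\ne2$. There are constants $A,c_0>0$ such that the following holds for all sufficiently small $\varepsilon$. Let $\ell\ge\varepsilon^{-2}$ be a bounded $\varepsilon$-Lipschitz function on $\mathbb R$, and let $\psi\in\{\varphi,\bar\varphi\}$. Consider finitely many jobs with due dates $d_j$, distinct slots $\sigma_j\in\mathbb Z$ and targets $v_j,v_j'$. Put $L_j=\ell(d_j)$, and suppose that*
$$
|\sigma_j-d_j|\le2\varepsilon L_j,\qquad |v_j-AL_j^p|\le\varepsilon^{1/3}L_j^p,\qquad |v_j'|\le\varepsilon^{1/3}L_j^{p-1}.
$$
*Then there is a random permutation $\Pi$ of $\mathbb Z$, equal to the identity outside a fixed finite set, such that:*

*(a) $|\Pi(t)-t|\le2\ell(t)$ for all $t$.*

*(b) $\mathrm P(\Pi(\sigma_j)=u)\ge c_0/L_j$ for every integer $u$ with $|u-d_j|\le L_j/3$.*

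*(c) $\mathrm E\,\psi(\Pi(\sigma_j)-d_j)=v_j$ and $\mathrm E\,\chi(\Pi(\sigma_j)-d_j)=v_j'$ for all $j$.*

Our basic promise is a regularized version of $A\ell_{d_{-i}}^p$:
$$
V_i(z)=A\min_{w\in\mathbb R}q_w(z)^p,\qquad q_w(z)=\sqrt{\ell_{d_{-i}}(w)^2+\varepsilon(z-w)^2}.
$$
By Cauchy–Schwarz, $\ell_{d_{-i}}(z)\le\ell_{d_{-i}}(w)+\varepsilon|z-w|\le\sqrt{1+\varepsilon}\,q_w(z)$. Therefore
$$
A\max\Big\{\ell_0,\frac{\ell_{d_{-i}}(z)}{\sqrt{1+\varepsilon}}\Big\}^p\le V_i(z)\le A\,\ell_{d_{-i}}(z)^p. \tag{4}
$$
At a profile $d$, choose $w$ attaining the minimum at $z=d_i$, and put $H_i=Aq_w^p$ and $L_i=\ell_d(d_i)$. Then $H_i\ge V_i$, with equality at $d_i$. Since $|q_w'|\le\sqrt\varepsilon$ and $0\le q_w''\le\varepsilon/q_w$, we obtain from (2) and (4) that
$$
\begin{aligned}
&H_i(d_i)=(1+O(\varepsilon))AL_i^p,\qquad |H_i'(z)|\le C\sqrt\varepsilon\,(L_i+|z-d_i|)^{p-1},\\
&H_i''(z)\le C\varepsilon L_i^{p-2}\quad\text{for }|z-d_i|\le L_i .
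\end{aligned} \tag{5}
$$

We apply Lemma 3 with $\ell=\ell_d$ and $v_j=H_j(d_j)$, as follows.

- In the continuous model take $\psi=\bar\varphi$ and $v_j'=-H_j'(d_j)$. Set $S_j=\Pi(\sigma_j)+\Omega$, where $\Omega$ is uniform on $[-1,1]$, independent of $\Pi$, and common to all jobs.
- In the slot model take $\psi=\varphi$ and $v_j'=\frac12[H_j(d_j-1)-H_j(d_j+1)]$. Set $S_j=\Pi(\sigma_j)$.

By (5), these targets are admissible for small $\varepsilon$.

**Lemma 4.** *Let $p\neq 2$ and let $\varepsilon$ be sufficiently small. Apply this construction to any subset of the jobs, with any distinct slots satisfying $|\sigma_j-d_j|\le2\varepsilon L_j$. Then $|S_j-d_j|\le3L_j$ and $G_j(d_j)=V_j(d_j)$, and for every possible due date $z$,*
$$
G_j(z)\ge V_j(z)+c\,(z-d_j)^2(L_j+|z-d_j|)^{p-2}.
$$

### 5.3 Truthful rules

**Theorem 5.** *Let $p\ne2$. In both models, and for every $n$, there is a truthful rule such that at every profile, with probability one,*
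$$
\sum_i\varphi(S_i-d_i)\le C\,(\mathrm{OPT}(d)+n).
$$

*Proof.* Fix a sufficiently small $\varepsilon$. By (2), Lemma 4 applies to the reference schedule. The resulting start times are at least one unit apart, and (3) holds with $U_i=V_i$. So the rule is feasible and truthful. Also, (2) gives $L_i\le2\ell_d(\sigma_i)$, and hence
$$
\sum_i\varphi(S_i-d_i)\le C\sum_i\ell_d(\sigma_i)^p\le C\Big(n+\sum_{z\in\mathbb Z}W_d(z)^p\Big).
$$
Lemma 2 and (1) complete the proof. ∎

This rule shuffles jobs even where they do not compete, which causes the additive term. In the slot model we can exempt most such jobs and obtain a pure approximation ratio.

**Theorem 6.** *Let $p\ne2$. In the slot model, for every $n$, there is a truthful rule such that at every profile*
$$
\mathrm E\sum_i\varphi(S_i-d_i)\le C\,\mathrm{OPT}(d).
$$

The proof phases out the shuffling and the promises gradually with the distance from congestion. To keep a promise exactly it sometimes sends a job very far away with a very small probability. This is why Theorem 6, unlike Theorem 5, bounds only the expectation.

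## 6 Sensitivity analysis

The two lower bounds in this section use integer due dates and allow real start times, so they hold in both models. They also allow the additive term of Theorem 5.

### 6.1 Quadratic penalties

**Theorem 7.** *Let $p=2$ and let $n$ be sufficiently large. For every truthful rule there is a profile at which the expected total penalty is at least $c\,n^{1/3}(\mathrm{OPT}(d)+n)$.*

Theorems 6 and 7 show that, for our power penalties, the slot model admits a truthful constant-factor approximation exactly when $p\ne2$.

The proof draws the due dates independently and uses only the incentive constraints averaged over the other customers. For that distribution, the bound therefore also applies to the ratio of expected penalties in any Bayesian equilibrium of any queue discipline without payments or waiting costs.

### 6.2 Universally truthful rules

**Theorem 8.** *Let $p=1$ and let $n$ be sufficiently large. For every universally truthful rule there is a profile at which the expected total penalty is at least $c\log n\,(\mathrm{OPT}(d)+n)$.*

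For linear penalties it is thus essential that customers commit themselves before the draw, as they do in [8].

### 6.3 Parallel machines

**Corollary 9.** *Let $p\ne2$. In the continuous model, Theorem 5 also holds for $m$ identical machines, with a constant independent of $m$.*

*Proof.* Apply Theorem 5 to the reports $md_i$ and divide the start times by $m$. Since $\varphi$ is homogeneous, this rule is truthful. Its start times are at least $1/m$ apart, so the jobs can be dealt to the machines cyclically. Its penalty is at most $Cm^{-p}(\mathrm{OPT}(md)+n)$.

The sorted start times of an optimal $m$-machine schedule satisfy $s_{k+m}\ge s_k+1$. The times $s_k'=\max_{j\le k}\{s_j+(k-j)/m\}$ therefore lie in $[s_k,s_k+1]$, and they are at least $1/m$ apart. Hence $m^{-p}\mathrm{OPT}(md)\le C(\mathrm{OPT}_m(d)+n)$, where $\mathrm{OPT}_m$ is the optimum for $m$ machines. ∎

### 6.4 Arrival times as reports

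The rule of Theorem 5 can be run as a queue discipline. Suppose that the due dates are known to lie in $[0,D]$, and put $\Delta=D+3n\ell_0$. Admit arrivals during $[-\Delta,D-\Delta]$, and treat an arrival at time $t$ as the report $t+\Delta$. Since $\ell_d\le n\ell_0$, no job is scheduled to start before admissions close. As waiting is free, arriving exactly $\Delta$ before one's due date is a dominant strategy.

## 7 Conclusion

For unit jobs with a common power penalty, lotteries can replace payments at a bounded loss unless the penalty is quadratic. In the quadratic case a customer's incentives constrain his mean delay, and the capacity of the machine constrains the same quantity. For every other power the two requirements can be met separately.

We do not know the best constant for linear penalties, or whether the additive term can be removed in the continuous model. Unequal job lengths and privately known ratios $\beta/\gamma$ are also open.

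## Appendix - Proofs

We use two classical facts. A finite doubly stochastic matrix is a convex combination of permutation matrices [3]. Every finite family of intervals has a disjoint subfamily whose concentric triples cover the original union (the Vitali covering lemma).

### Proof of Lemma 1

(a) If such a slot were empty, moving job $j$ there would reduce the cost. In particular no job crosses an empty slot, which gives the second claim.

(b) Number the jobs in order of service. If $\sigma_j>\hat d_j$, then by (a) exactly $j-b_j$ occupied slots are at most $\hat d_j$, while at least $j$ rounded due dates are. So $\Phi_d(\hat d_j)\ge b_j$. Similarly, $\sigma_j<\hat d_j$ implies $\Phi_d(\hat d_j-1)\le-b_j$.

(c) If $\Phi_d(x)=m$, the first $m$ jobs served after $x$ have $\hat d_j\le x$. By (a) they occupy $x+1,\dots,x+m$, and the job in slot $x+k$ has $b_j\ge k$. The case $\Phi_d(x)=-m$ is symmetric.

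(d) Superimpose the two matchings of jobs to slots. A slot in $T(d_{-i})\setminus T(d)$ would begin an alternating path. This path enters each job along an edge of the matching for $d_{-i}$, so it avoids job $i$ and ends at a slot in $T(d)\setminus T(d_{-i})$. In either matching, the jobs on the path can be seated in either of the two ways. One way is strictly better, in cost or in the tie-breaking sum. This contradicts the optimality of one of the matchings.

Hence $T(d)=T(d_{-i})\cup\{t\}$ for some $t$, and $\Phi_d(x)-\Phi_{d_{-i}}(x)=\mathbf 1\{\hat d_i\le x\}-\mathbf 1\{t\le x\}$. ∎

### Proof of Lemma 2

Fix $y\ge0$. Every $z$ with $W_d(z)>y$ lies in an interval with some center $x$ and radius $m\varepsilon^{-2}$, where $m=|\Phi_d(x)|>y$. The triple of this interval contains at most $7m\varepsilon^{-2}$ integers. By Lemma 1(c), the interval itself contains the slots of at least $m/2$ jobs with $b_j>y/2$. The covering lemma gives
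$$
\#\{z\in\mathbb Z:W_d(z)>y\}\le14\varepsilon^{-2}\,\#\{j:b_j>y/2\}.
$$
Taking $y=0$ bounds the first term, because the $b_j$ are integers. Integrating against $py^{p-1}dy$ bounds the second. ∎

### Proof of Lemma 3

*Step 1: a balanced distribution.* Let $Y,Y'$ be independent and uniform on $[0,1]$, and put $\xi_1=Y'-Y$. For $\theta\in(0,1)$, let $\xi_2$ equal $\theta$ with probability $1-\theta$, and $\theta-1$ otherwise. Then
$$
\mathrm E\,\varphi'(\xi_1)=\frac{\beta-\gamma}{p+1},\qquad
\mathrm E\,\varphi'(\xi_2)=p\,\theta(1-\theta)\big[\beta\theta^{p-2}-\gamma(1-\theta)^{p-2}\big].
$$
Since $p\ne2$, the bracket takes both signs, and the value zero, as $\theta$ varies. So there are $\theta,\lambda\in(0,1)$ such that the mixture $\xi$ of $\xi_1$ and $\xi_2$, with weights $\lambda$ and $1-\lambda$, satisfies $\mathrm E\,\varphi'(\xi)=0$. Put $A=\mathrm E\,\varphi(\xi)$ and $c_0=\lambda/5$.

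*Step 2: an approximate solution.* Let $\tau(z)=\int_0^zdx/\ell(x)$, and let $\omega$ be uniform on $[0,1)$. Partition $\mathbb Z$ into blocks according to the value of $\lfloor\tau(t)+\omega\rfloor$. Fix a bounded interval $I$ containing every $[d_j-L_j,d_j+L_j]$.

With probability $\lambda$, shuffle each block that meets $I$ uniformly. Otherwise, rotate each such block cyclically to the right by $\lfloor\theta m\rfloor$ places, where $m$ is its size. Leave all other blocks fixed. Let $P_{tu}$ be the probability that $t$ is sent to $u$. The matrix $P$ is doubly stochastic, and it is the identity outside a finite set.

Take an integer $t\in I$ and put $L=\ell(t)$. For $|u-t|\le2L$ we have $\tau(u)-\tau(t)=(1+O(\varepsilon))(u-t)/L$. The block of $t$ therefore extends from $t-(Y+O(\varepsilon))L$ to $t+(1-Y+O(\varepsilon))L$, where $Y$ is the fractional part of $\tau(t)+\omega$ and is uniform. Consequently,
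$$
P_{tu}=0\ \text{ if }|u-t|>2L,\qquad P_{tu}\ge\frac{\lambda}{3L}\ \text{ if }|u-t|\le L/2, \tag{6}
$$
and the law of $(u-t)/L$ under row $t$ tends to that of $\xi$ as $\varepsilon\to0$.

On bounded sets, $\psi(Lx)/L^p\to\varphi(x)$ uniformly, while $\chi(Lx)/L^{p-1}$ is bounded and tends to $\varphi'(x)$ uniformly away from zero. Since $\xi$ has no atom at zero, the row $t=\sigma_j$ satisfies
$$
\sum_uP_{tu}\psi(u-d_j)=v_j-\delta_jL^p,\qquad
\sum_uP_{tu}\chi(u-d_j)=v_j'-\delta_j'L^{p-1},
$$
where $\delta_j,\delta_j'=o(1)$ uniformly. It remains to remove these errors.

*Step 3: linear independence.* We claim that
$$
1,\quad\varphi(x),\quad\varphi'(x),\quad\varphi(x-\tfrac18),\quad\varphi'(x-\tfrac18) \tag{7}
$$
are linearly independent in $L^2[-\frac14,\frac14]$. Consider a vanishing combination, in which $\varphi(x)$ and $\varphi'(x)$ have coefficients $a$ and $b$. Near zero, $a\varphi+b\varphi'$ agrees almost everywhere with an analytic function. For $x>0$ it equals $\beta x^{p-1}(ax+bp)$. If $(a,b)\ne(0,0)$, this forces $p$ to be an integer. For $x<0$ it then equals $(-1)^p\gamma x^{p-1}(ax+bp)$, so $p$ is even and $\beta=\gamma$.

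The same argument applies at $\frac18$. This proves the claim unless $\varphi(x)=\beta x^p$ with $p$ even. In that case, differentiating the combination gives
$$
x^{p-2}Q_1(x)+(x-\tfrac18)^{p-2}Q_2(x)=0,
$$
where $Q_1,Q_2$ have degree at most one. Since $p\ge4$, divisibility forces $Q_1=Q_2=0$. Again all the coefficients vanish.

*Step 4: exact correction.* Fix a job $j$, and put $t=\sigma_j$, $L=\ell(t)$ and $t'=t+\lfloor L/8\rfloor$. Let $d'=d_k$ if $t'=\sigma_k$ for some $k$, and $d'=t'$ otherwise. On the integers $u$ with $|u-t|\le L/4$, consider the five functions
$$
(e_1,\dots,e_5)(u)=\Big(1,\ \frac{\psi(u-d_j)}{L^p},\ \frac{\chi(u-d_j)}{L^{p-1}},\ \frac{\psi(u-d')}{L^p},\ \frac{\chi(u-d')}{L^{p-1}}\Big).
$$
As $\varepsilon\to0$, the matrix with entries $L^{-1}\sum_ue_a(u)e_b(u)$ tends uniformly to the Gram matrix of (7). Its inverse is therefore bounded. So there is a linear combination $\nu$ of the five functions, with $\max|\nu|=o(1/L)$, such that
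$$
\sum_u\nu(u)\,(e_1,\dots,e_5)(u)=(0,\delta_j,\delta_j',0,0).
$$
Add $\nu$ to row $t$ and subtract it from row $t'$. This preserves all row and column sums, and it removes both errors of job $j$. If a job occupies $t'$, neither of its two expectations changes.

Do this for all jobs simultaneously. The map $t\mapsto t+\ell(t)/8$ has increments greater than $\frac12$, so each row serves as $t'$ at most twice. Each row $r$ thus receives at most three changes, each of size $o(1/\ell(r))$ and supported within $\ell(r)/2$ of $r$. By (6), the entries in that range remain at least $\lambda/(4\ell(r))$. The corrected matrix is doubly stochastic, and a decomposition of it into permutations gives (a)–(c). ∎

### Proof of Lemma 4

We omit the index $j$. Lemma 3(a) gives $|S-d|\le3L$. Put $F=G-H$. The targets ensure that $F(d)=0$. They also ensure that $F'(d)=0$ in the continuous model, and that $F(d+1)=F(d-1)$ in the slot model.

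In the continuous model, $S$ has density at least $c_0/L$ on $[d-L/4,d+L/4]$. So $G$ is the sum of a convex function and $(c_0/L)\int_{-L/4}^{L/4}\varphi(d+y-z)\,dy$. For $|z-d|\le L/8$, the latter function has second derivative
$$
\frac{c_0}L\big[\varphi'(d+L/4-z)-\varphi'(d-L/4-z)\big]\ge cL^{p-2}.
$$
In the slot model, $G$ is the sum of a convex function and $(c_0/L)\sum_{u=u_-}^{u_+}\varphi(u-z)$, where $u_\pm=d\pm\lfloor L/4\rfloor$. In the same range of $z$, the latter function has second difference
$$
\frac{c_0}L\big[\varphi(u_++1-z)-\varphi(u_+-z)+\varphi(u_--1-z)-\varphi(u_--z)\big]\ge cL^{p-2}.
$$
By (5), subtracting $H$ preserves these curvature bounds, with a smaller $c$, when $\varepsilon$ is small. In both models it follows that $F(z)\ge cL^{p-2}(z-d)^2$ for $|z-d|\le L/8$.

Let "slope" mean the derivative in the continuous model and the unit increment in the slot model. The curvature bound and (5) show that $G$ has slope at least $cL^{p-1}$ at the right end of this range. By convexity the same holds further right. For $z-d\ge6L$ we have $z-S\ge(z-d)/2$, so the slope is at least $c(z-d)^{p-1}$.

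Thus $G$ has slope at least $c(L+z-d)^{p-1}$ everywhere to the right of the range. By (5), so does $F$, with a smaller $c$. The left side is symmetric. Integrating or summing the slopes, and using $H\ge V$, proves the lemma. ∎

### Proof of Theorem 6

Fix $\varepsilon$ so that Lemmas 3 and 4 hold and $A(2\varepsilon)^p<\frac12\min\{\beta,\gamma\}$. Put $M=A\ell_0^p+1$. Let $R$ be a sufficiently large multiple of $8$. All requirements on $R$ depend only on $p,\beta,\gamma$ and $\varepsilon$.

Define the *congested set* $K(d)=\{z\in\mathbb Z:W_d(z)>0\}$. We use two of its properties.

- If $z\notin K(d)$, then $\Phi_d(z)=\Phi_d(z-1)=0$. So exactly one job is due at $z$ if $z\in T(d)$, and none otherwise.
- If $\sigma_j\ne d_j$, then $\sigma_j\in K(d)$, by Lemma 1(b).

*Step 1: the promises.* Let $a_i(h)$ be the distance from $h$ to $K(d_{-i})$, which is infinite if that set is empty. Call the slot $h$ *free* for $i$ if $a_i(h)>R$ and no other job is due at $h$. Define
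$$
f_i(h)=\frac{2M}R\max\{2R-a_i(h),0\},\qquad
U_i(z)=\min\Big\{V_i(z)+1,\ \min_{h\text{ free}}\big[f_i(h)+\tfrac12\varphi(h-z)\big]\Big\}.
$$
These functions depend only on $d_{-i}$. Now fix $d$. Call $i$ *exempt* if $U_i(d_i)<V_i(d_i)+1$, and let $h_i$ be the smallest free slot attaining $U_i(d_i)$.

Let $i$ be exempt. Since $\ell_{d_{-i}}(h_i)=\ell_0$, inequality (4) gives
$$
\tfrac12\varphi(h_i-d_i)<1+A(\ell_0+\varepsilon|h_i-d_i|)^p.
$$
So $|h_i-d_i|$ is bounded independently of $R$, and we may assume it is at most $R/8$. Then $d_i\notin K(d_{-i})$, and $V_i(d_i)+1=M$ by (4). Hence $f_i(h_i)<M$, that is, $a_i(h_i)>3R/2$. The interval $J_i=[d_i-R,d_i+R]$ therefore misses $K(d_{-i})$. There are two cases.

- No other job is due at $d_i$. Then $d_i$ is free. Since $f_i$ is $(2M/R)$-Lipschitz, $h_i=d_i$ for large $R$.
- Exactly one other job is due at $d_i$. The two customers have the same promise, so both are exempt, with the same $h_i$. We call them *twins*.

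Different pairs of twins have different slots $h_i$, because $d_{-i}$ has no repeated due date in $J_i$.

*Step 2: removing twins.* Obtain $d^\circ$ from $d$ by deleting one job from each pair of twins. We claim that, for every exempt $i$,
$$
\Phi_{d^\circ}=0\text{ on }J_i,\qquad\text{and } h_i\notin T(d^\circ)\text{ if $i$ is a twin}. \tag{8}
$$
Let $e=d^\circ$ if $i$ is a twin, and let $e$ be $d^\circ$ without job $i$ otherwise. As a multiset, $e$ is contained in $d_{-i}$, and the two have the same set of due dates. By Lemma 1, $T(e)$ contains these due dates and is contained in $T(d_{-i})$. Within $J_i$, therefore, $T(e)$ consists exactly of the due dates, each of which occurs once. So $\Phi_e$ is constant on $J_i$. The constant is zero by Lemma 1(a), because $h_i\notin T(e)$.

This proves (8) for twins. In the other case $T(d^\circ)=T(e)\cup\{d_i\}$ by Lemma 1, and so $\Phi_{d^\circ}=\Phi_e$.

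Since $T(d^\circ)\subset T(d)$, the difference $\Phi_d-\Phi_{d^\circ}$ can increase from $x-1$ to $x$ only if $x$ is the due date of a twin $i$. At these two points it equals $\Phi_d-\Phi_{d_{-i}}$, which lies in $[-1,1]$. It also vanishes for large $|x|$. Hence
$$
|\Phi_d-\Phi_{d^\circ}|\le1\quad\text{everywhere}. \tag{9}
$$
Write $K^\circ=K(d^\circ)$. By (9) and Lemma 1(d),
$$
\ell_d(z)=\ell_{d_{-j}}(z)=\ell_0\qquad\text{for all }j\text{ and all integers }z\notin K^\circ. \tag{10}
$$
Moreover, every exempt $i$ has $\operatorname{dist}(d_i,K^\circ)>R/2$. To see this, take integers $z$ and $x$ with $|z-d_i|\le R/2$. If $x\in J_i$, then $\Phi_{d^\circ}(x)=0$. If $x$ lies beyond an endpoint $y$ of $J_i$, then for large $R$,
$$
|\Phi_{d^\circ}(x)|\le|\Phi_{d_{-i}}(x)|+2\le\varepsilon^2|x-y|+2\le\varepsilon^2|x-z|.
$$
So $z\notin K^\circ$.

*Step 3: the lottery.* Let $\sigma^\circ$ be the reference schedule of $d^\circ$. Lemma 1(b) and (9) give $|\sigma_j^\circ-d_j|\le W_d(d_j)+2\le2\varepsilon L_j$. Apply Lemma 4 to the jobs of $d^\circ$ with these slots, still computing $\ell_d$ and $H_j$ from the full profile $d$. Let $\Pi$ be the resulting permutation.

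Independently, draw $r$ uniformly from the integers in $[R/8,R/4]$, and put
$$
B=\{t\in\mathbb Z:\operatorname{dist}(t,K^\circ)\le r\}.
$$
Each maximal interval of $B$ has length at least $R/4$. Consider one of its ends. By (10) and Lemma 3(a), a point that $\Pi$ carries across this end starts and finishes within $3\ell_0$ of it. Since $\Pi$ moves only finitely many points, equally many cross in each direction. Give the outgoing points the slots intended for the incoming ones. Do this at every end, and fix all points outside $B$.

The result is a permutation $\Pi'$. It agrees with $\Pi$ at $t\in B$ unless $|\operatorname{dist}(t,K^\circ)-r|\le3\ell_0$, and in that case $|\Pi'(t)-t|\le3\ell_0$.

Assign job $j$ of $d^\circ$ to $\Pi'(\sigma_j^\circ)$. For exempt $i$, the slots $d_i$ and $h_i$ lie outside $B$. By (8), the job of $d^\circ$ due at $d_i$ is served on time, and for twins the slot $h_i$ is empty. Give each pair of twins the slots $d_i$ and $h_i$ in uniformly random order.

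*Step 4: incentives.* We show that under this lottery each customer $j$ has a number $c_j>0$ such that
$$
G_j(d_j)\le U_j(d_j),\qquad
G_j(z)-G_j(d_j)\ge U_j(z)-U_j(d_j)+c_j|z-d_j|^p\quad(z\in\mathbb Z). \tag{11}
$$
If $j$ is exempt, then $G_j(z)=\frac12\varphi(h_j-z)+\frac12\varphi(d_j-z)$. Also $U_j(z)\le f_j(h_j)+\frac12\varphi(h_j-z)$, with equality at $d_j$. This gives (11).

If $j$ is not exempt, then $U_j\le V_j+1$, with equality at $d_j$. For integers $y\ge1$ we have $y^2(L_j+y)^{p-2}\ge y^p/(2L_j)$. By Lemma 4, the start time $\Pi(\sigma_j^\circ)$ therefore satisfies (11) with $c_j=c/L_j$. If $\operatorname{dist}(\sigma_j^\circ,K^\circ)<R/9$, this is always the customer's actual start time.

Otherwise $\sigma_j^\circ=d_j$ and $L_j=\ell_0$. By (4) and (10), $V_j(z)=A\ell_0^p$ for integers with $|z-d_j|<R/9$. For all other integers, and large $R$,
$$
V_j(z)\le A(2\varepsilon|z-d_j|)^p\le\tfrac12\varphi(d_j-z).
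$$
So the sure start time $d_j$ also satisfies (11). Now consider the start time that equals $\Pi(d_j)$ if $d_j\in B$, and $d_j$ otherwise. It is a mixture of the two just considered. It satisfies (11) with a constant independent of $R$, and its expected penalty is at most $U_j(d_j)-1$.

The actual start time differs from this one with probability $O(1/R)$, and both lie within $3\ell_0$ of $d_j$. The difference changes $G_j(d_j)$ by $O(1/R)$, and changes $G_j(z)-G_j(d_j)$ by $O(1/R)|z-d_j|^p$. Hence (11) holds for large $R$.

*Step 5: keeping the promises exactly.* For a large integer $D_j$, let $Z_j$ equal $d_j+D_j$ with probability $\gamma/(\beta+\gamma)$, and $d_j-D_j$ otherwise. Choose the $D_j$ so that these $2n$ slots are distinct and never otherwise used. The convex function $\Gamma_j(z)=\mathrm E\,\varphi(Z_j-z)$ has derivative zero at $d_j$, so it is minimized there. With probability
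$$
\delta_j=\frac{U_j(d_j)-G_j(d_j)}{\Gamma_j(d_j)-G_j(d_j)},
$$
move job $j$ to $Z_j$. The new cost function $\tilde G_j$ satisfies
$$
\tilde G_j(d_j)=U_j(d_j),\qquad \tilde G_j(z)-\tilde G_j(d_j)\ge(1-\delta_j)\big(G_j(z)-G_j(d_j)\big).
$$
On the integers, $G_j(z)-G_j(d_j)\le C_j|z-d_j|^p$ for some finite $C_j$. Take $D_j$ so large that $\delta_j\le\min\{1,c_j/C_j\}$. Then (11) gives $\tilde G_j\ge U_j$. Thus (3) holds and the rule is truthful.

*Step 6: the total penalty.* The expected total penalty is $\sum_iU_i(d_i)$. Return to the reference schedule $\sigma$ of $d$. By (2) and (4), $U_i(d_i)\le C(1+W_d(\sigma_i)^p)$. In view of Lemma 2 and (1), it suffices to show that at most $C\sum_jb_j^p$ customers have $U_i(d_i)>0$.

At most $(4R+1)|K(d)|$ jobs have $\operatorname{dist}(\sigma_i,K(d))\le2R$, and Lemma 2 bounds this number. Any other job $i$ has $\sigma_i=d_i$ and is the only job due there. Write $T(d_{-i})=T(d)\setminus\{t\}$. If $t=d_i$, then $\Phi_{d_{-i}}=\Phi_d$. The slot $d_i$ is then free with $f_i(d_i)=0$, and so $U_i(d_i)=0$.

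Suppose that $t\ne d_i$, and let $I_i$ be the closed interval with endpoints $t$ and $d_i$. The two backlogs differ at every integer in its interior, so by Lemma 1(a) all its slots belong to $T(d)$. When job $i$ is deleted, the other $|t-d_i|$ jobs in $I_i$ each move one slot towards $d_i$, and no other job moves.

This move does not increase the sum of the $p$-th powers of their displacements, since leaving them in place is feasible. Each of them that was on time now contributes $1$ to that sum. Each of the others had $b_j\ge1$. Therefore
$$
|t-d_i|\le2\sum_{j:\,\sigma_j\in I_i}b_j^p.
$$
By the covering lemma, the union of the intervals $I_i$ contains at most $8\sum_jb_j^p$ integers. It contains the distinct due dates of all the customers in this last case, which completes the count. ∎

### Proof of Theorem 7

Reversing time if necessary, assume $\beta\ge\gamma$. Put $L=\lfloor n^{2/3}\rfloor$, $N=L+\lceil\sqrt L\rceil$ and $M=n-N$. For large $n$ we have $N\le2L$ and $M\ge n/2\ge L$. Let $M$ jobs have the fixed due dates $0,-1,\dots,-(M-1)$. Draw the other $N$ due dates independently and uniformly from $\{1,\dots,L\}$.

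A planner can serve the fixed jobs on time, and the job with the $k$-th smallest random due date in slot $k$. That due date has mean $k+O(\sqrt L)$ and variance $O(L)$. Hence $\mathrm E\,\mathrm{OPT}+n=O(L^2)$.

Let $Q$ be the expected total penalty of the rule, which we may assume finite. Put $\xi_i=S_i-d_i$, so that $\mathrm E\sum_i\xi_i^2\le Q/\gamma$. Define
$$
g(x)=\cos^2\frac{\pi x}{2M}\ \text{ on }[-M,0],\qquad g(x)=\cos^2\frac{\pi x}{2L}\ \text{ on }[0,L],
$$
and $g=0$ elsewhere. The function $g$ is unimodal with maximum $1$, so every schedule satisfies $\sum_ig(S_i)\le\int g+2=(M+L)/2+2$. On the other hand, $\mathrm E\sum_ig(d_i)=(M+1)/2+N(L-1)/(2L)$. Since $g'$ is $5L^{-2}$-Lipschitz, Taylor's formula gives
$$
\frac{\sqrt L-5}2\le\mathrm E\sum_i\big(g(d_i)-g(S_i)\big)\le-\mathrm E\sum_ig'(d_i)\xi_i+\frac{5Q}{2\gamma L^2}. \tag{12}
$$
The fixed jobs have $|g'(d_i)|\le2/M$. By Cauchy–Schwarz, they contribute at most $2\sqrt{Q/(\gamma M)}$ to the right side.

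For a random job put $u_i(z)=\mathrm E[\varphi(\xi_i)\mid d_i=z]$. We have $\varphi(x-1)\le\varphi(x)-\varphi'(x)+\beta\le\varphi(x)-2\gamma x+\beta$. A customer with due date $z+1$ does not gain by reporting $z$, so
$$
2\gamma\,\mathrm E[\xi_i\mid d_i=z]\le u_i(z)-u_i(z+1)+\beta,\qquad 1\le z<L.
$$
Multiply by $-g'(z)\in[0,2/L]$ and sum by parts, using $g'(0)=g'(L)=0$. This gives
$$
-2\gamma\,\mathrm E[g'(d_i)\xi_i]\le5L^{-2}\,\mathrm E\,\varphi(\xi_i)+2\beta/L .
$$
Substituting in (12), we get $\sqrt L\le C\big(1+Q/L^2+\sqrt{Q/M}\big)$. For large $n$ this implies
$$
Q\ge c\min\{L^{5/2},LM\}\ge cL^{5/2}\ge c\,n^{1/3}(\mathrm E\,\mathrm{OPT}+n).
$$
Some profile therefore satisfies the claimed inequality. ∎

### Proof of Theorem 8

Reversing time if necessary, assume $\beta\le\gamma$. Put $L=\lfloor n/2\rfloor$, $r=\lceil n^{4/5}\rceil$ and $\Lambda=\log(L/r)$, with $n$ so large that $\Lambda\ge2$. Let $Z$ consist of $n$ consecutive integers in $[-L,L]$. Draw the due dates independently from $Z$ with probabilities $\rho(z)/n$, where
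$$
\rho(z)=1+\Lambda^{-1}\operatorname{sign}(z)\,\mathbf 1\{|z|\le r\}.
$$
Serve the jobs in the slots $Z$ in order of due date. The total absolute deviation is then the sum over $x$ of $|\#\{j:d_j\le x\}-\#\{z\in Z:z\le x\}|$. Each difference has standard deviation at most $\sqrt n$. Its mean is at most $r/\Lambda$ in absolute value, and is zero for $|x|>r$. Hence
$$
\mathrm E\,\mathrm{OPT}+n\le C(r^2/\Lambda+n^{3/2})\le Cr^2/\Lambda. \tag{13}
$$

Define
$$
g(z)=z\log\frac L{\max\{|z|,r\}}+L-|z|\quad\text{on }[-L,L],
$$
and $g=0$ elsewhere. On $[-L,L]$ we have $0\le g(z)\le2(L-|z|)$, and $g'(z)$ is within $2$ of $\log(L/\max\{|z|,r\})$. So $g'\ge-2$, the function $g$ is $2\Lambda$-Lipschitz, and its total variation is at most $6L$.

Every schedule therefore has $\sum_ig(S_i)\le\int g+6L$. Also $\sum_{z\in Z}g(z)\ge\int g-6L$ and $\sum_{z\in Z}(\rho(z)-1)g(z)=r(r+1)$. Thus
$$
\mathrm E\sum_i\big(g(d_i)-g(S_i)\big)\ge r^2-12L. \tag{14}
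$$

Now fix a deterministic truthful rule, a customer and the other reports. Let $s(z)$ be his start time when he reports $z\in Z$, and let $\mathcal O=s(Z)$. By truthfulness, $s(z)$ minimizes $\varphi(\cdot-z)$ over $\mathcal O$. Extend $s$ to all real $z\in[-L,L]$ by choosing such a minimizer. The extension is nondecreasing. We claim that
$$
\int_{-L}^L\big(g(z)-g(s(z))\big)\,dz\le12\int_{-L}^L|s(z)-z|\,dz. \tag{15}
$$
Consider a component $(a,b)$ of $(-L,L)\setminus\mathcal O$, of length $h$. On it, the integral of $|s(z)-z|$ is at least $h^2/4$. If $a=-L$ or $b=L$, its contribution to the left side is at most $\int_a^bg\le h^2$.

Otherwise $s=a$ on a fraction $q=\beta/(\beta+\gamma)\le\frac12$ of the component, and $s=b$ on the rest. Integrating by parts, its contribution to the left side is
$$
-\int_a^b\Big(z-\frac{a+b}2\Big)\big(g'(z)-k\big)\,dz+h\Big(q-\frac12\Big)\big(g(b)-g(a)\big),
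$$
for any constant $k$. The second term is at most $h^2$, since $g'\ge-2$. For the first, put $y=\max\{|a|,|b|\}$ and $k=\log(L/\max\{y,r\})$. Then $|g'(z)-k|\le2+\log(y/|z|)$, whose integral over $(a,b)$ is at most $4h$. So the first term is at most $2h^2$. This proves (15).

Since $s$ is monotone, $g-g\circ s$ has total variation and maximum modulus $O(L)$. The function $\varphi(s(z)-z)$ is Lipschitz with constant $\gamma$. We can therefore pass from integrals to sums in (15):
$$
\sum_{z\in Z}\big(g(z)-g(s(z))\big)\le C\sum_{z\in Z}\varphi(s(z)-z)+CL.
$$
We have $\rho\ge\frac12$ and $|\rho(z)-1|\,|g(z)-g(s(z))|\le2|s(z)-z|$. So the same inequality holds, with a larger $C$, when both sums are weighted by $\rho(z)$.

Divide by $n$, average over the other reports and the choice of deterministic rule, and sum over the customers. Together with (14), this shows that the expected total penalty $Q$ satisfies $r^2-12L\le CQ+CL$. Hence $Q\ge cr^2$ for large $n$. By (13), $Q\ge c\log n\,(\mathrm E\,\mathrm{OPT}+n)$, and some profile satisfies the claimed inequality. ∎
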